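# Flexibility of Metric Regularity of Continuous Gradients in High Dimension

Claude

*Autonomous unpublished manuscript*

For a convex function, metric regularity of the subdifferential is equivalent to strong regularity and to uniform quadratic growth. We show that these equivalences break down for continuously differentiable functions on $\mathbb R^n$, $n\ge 23$, even at minimizers. In these dimensions, every continuous function on a closed ball is a uniform limit of $C^1$ functions whose gradients are metrically regular at every interior point, with a prescribed constant, and injective on no open subset of the ball. In particular, the conjecture of Drusvyatskiy, Mordukhovich and Nghia becomes false if prox-regularity is replaced by continuous differentiability. The conjecture itself is not settled here.

*Keywords:* Metric regularity, strong regularity, gradient mapping, quadratic growth, tilt stability, convex integration

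*2020 Mathematics Subject Classification:* 49J53, 49J52, 26B10, 54C10

## 1. Introduction

Let $f$ be a lower semicontinuous function on $\mathbb R^n$ and let $\partial f$ be its limiting subdifferential, which reduces to the gradient when $f$ is of class $C^1$. The solutions of $\partial f(x)\ni v$ are the critical points of $f-\langle v,\cdot\rangle$. Metric regularity of $\partial f$ means that these points, as a set, depend on $v$ in a locally Lipschitz way. Strong regularity also requires local uniqueness. We are interested in what metric regularity says about the function $f$.

For convex functions this question was answered by Aragón Artacho and Geoffroy, following work of Zhang and Treiman [16].

**Theorem 1.1 ([1]).** *Let $f$ be a proper lower semicontinuous convex function on a Hilbert space and let $\bar v\in\partial f(\bar x)$. Then metric regularity and strong regularity of $\partial f$ at $\bar x$ for $\bar v$ are equivalent. They hold exactly when there are $c>0$ and neighborhoods $U$ of $\bar x$ and $V$ of $\bar v$ such that each $v\in V$ has a single preimage $x_v$ and*
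$$f(x)\ge f(x_v)+\langle v,x-x_v\rangle+c\|x-x_v\|^2\quad\text{for all }x\in U.\tag{1}$$

This line of work was continued in Banach spaces [2] and at local minimizers of nonconvex functions [7, 8], where strong regularity is tied to the tilt stability of Poliquin and Rockafellar [13]. The role of plain metric regularity has been harder to determine. Drusvyatskiy, Mordukhovich and Nghia [8, Conjecture 4.7] conjectured that it implies strong regularity at a local minimizer of a prox-regular, subdifferentially continuous function. Ouyang and Milzarek [12] recently proved this for definable functions. They also review the related equivalences that descend from the theorem of Dontchev and Rockafellar [6].

As pointed out in [8], some assumption on $f$ is needed. For instance, one may restrict $\|x\|^2$ to the union of the two axes of the plane. That example uses a multivalued subdifferential to superimpose two solution branches. Nothing of the kind is available for a $C^1$ function, and for a $C^2$ function the equivalence follows from the inverse function theorem. To our knowledge, the $C^1$ case has remained undecided.

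We prove that, for $n\ge23$, metric regularity of a continuous gradient places no restriction on the uniform shape of the function. Given a smooth function $h$ and $\kappa>0$, Theorem 3.1 provides a $C^1$ function $f\ge h$ on the unit ball, arbitrarily close to $h$ and equal to $h$ on a Cantor set. Its gradient is metrically regular with constant $\kappa$ at every interior point and strongly regular at none. In particular, metric regularity at a minimizer implies neither strong regularity, nor tilt stability, nor that the minimizer is isolated.

Open mappings of manifolds that are far from locally injective go back to Wilson [15] and Walsh [14], and their quantitative counterparts are studied in [4, 10]. Here we need both a linear rate of openness and a potential. We obtain $\nabla f$ as the limit of set-valued mappings whose values shrink while their rate of openness stays fixed. The gradient is moved by corrugations, as in the work of Nash [11] and Gromov [9]. The boundary condition that preserves the rate is in the spirit of viability theory [3].

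Section 2 fixes the terminology. Section 3 contains the construction and its consequences for minimizers.

## 2. Background material

We write $\mathbb B$ and $\mathbb S$ for the closed unit ball and the unit sphere of $\mathbb R^n$, and $d(x,C)$ for the distance from $x$ to $C$. *Smooth* means $C^\infty$. Functions on $\mathbb T^n=\mathbb R^n/\mathbb Z^n$ are identified with periodic functions. A *rational plane* is a two-dimensional subspace spanned by integer vectors.

**Definition 2.1.** A continuous mapping $F:\mathbb R^n\to\mathbb R^n$ is *metrically regular* at $\bar x$ with constant $\kappa$ if
$$d(x,F^{-1}(v))\le\kappa\|v-F(x)\|\quad\text{for all }(x,v)\text{ near }(\bar x,F(\bar x)).$$
It is *strongly regular* at $\bar x$ if, in addition, it is injective near $\bar x$. It is *strongly subregular* at $\bar x$ if, for some $\kappa$, one has $\|x-\bar x\|\le\kappa\|F(x)-F(\bar x)\|$ for all $x$ near $\bar x$.

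A metrically regular mapping that is locally monotone is strongly regular; see [5] and [1, Section 2].

**Definition 2.2.** A local minimizer $\bar x$ of $f$ is *tilt stable* if there is a closed ball centered at $\bar x$ on which, for every small $v$, the function $f-\langle v,\cdot\rangle$ has a unique minimizer $M(v)$, with $M$ Lipschitz continuous and $M(0)=\bar x$.

We shall work with finite families of functions $(G_i)$, and always write $G=\max_iG_i$. We call $G_i$ *active* at a point if $G_i=G=0$ there.

## 3. Construction of metrically regular gradients

Our main result is the following.

**Theorem 3.1.** *Let $n\ge23$, let $h$ be a smooth function on $\mathbb R^n$, and let $\kappa,\varepsilon>0$. Then there is $f\in C^1(\mathbb R^n)$ such that*

*(i) $h\le f\le h+\varepsilon$ on $\mathbb B$, and $f=h$ on a Cantor set $C$ with $0\in C\subset\operatorname{int}\mathbb B$;*

*(ii) $d(x,(\nabla f)^{-1}(v))\le\kappa\|v-\nabla f(x)\|$ whenever $\|x\|+\kappa\|v-\nabla f(x)\|<1$;*

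*(iii) $\nabla f$ is injective on no nonempty open subset of $\mathbb B$.*

*In particular, at every point of $\operatorname{int}\mathbb B$ the gradient is metrically regular with constant $\kappa$ and is not strongly regular.*

Fix $c>0$, which will be $1/\kappa$. The proof is an induction on the following objects.

**Definition 3.2.** A *barrier of radius $\omega$* for a smooth function $f$ is a finite family $(G_i)$ of $C^1$ functions of $(x,v)\in\mathbb B\times\mathbb R^n$ with the following properties, where $p=v-\nabla f(x)$.

(B1) $G(x,v)>0$ if $p=0$, and $G(x,v)<0$ if $\|p\|\ge\omega$.

(B2) Where $G_i$ is active, $\langle\nabla_vG_i,p\rangle<0$.

(B3) Where $G_i$ is active, some unit vector $d\perp p$ satisfies $\langle\nabla_xG_i,d\rangle>c\|\nabla_vG_i\|$.

Thus $\{v\mid G(x,v)\ge0\}$ is a star-shaped neighborhood of $\nabla f(x)$. The inequality in (B3) makes this set-valued mapping open at rate $c$. The orthogonality $d\perp p$ will allow us to shrink it around a new gradient.

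**Lemma 3.3.** *(1) Every smooth function has a barrier of some radius.*

*(2) A barrier for $f$ is a barrier of the same radius for every smooth function whose gradient is sufficiently close to $\nabla f$, uniformly on $\mathbb B$.*

*(3) For any barrier, if $G(x,v)\ge0$ and $\|x\|+\|v'-v\|/c<1$, then there is $x'$ with $G(x',v')\ge0$ and $\|x'-x\|\le\|v'-v\|/c$.*

**Proof.** (1) Let $M=\max_{\mathbb B}\|\nabla^2f\|$ and $L>4(M+c)$. For $k=1,2$ put
$$N_k=(\|p\|^2+3p_k^2)^{1/2},\qquad G_k=L^2(10+x_k)^2-N_k^2.$$
Properties (B1), with $\omega=12L$, and (B2) are clear. Suppose that $G_1$ is active, the other case being symmetric. Then $N_1\le11L$ and $N_2\ge9L$, so
$$\|p\|^2+3p_1^2\le\tfrac32N_2^2\le\tfrac32(4\|p\|^2-3p_1^2).$$
Hence $p_1^2\le\frac23\|p\|^2$, and some unit vector $d\perp p$ has $d_1>1/2$. Since $\|\nabla_vG_1\|\le4N_1$, we get $\langle\nabla_xG_1,d\rangle\ge(L-4M)N_1>c\|\nabla_vG_1\|$.

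(2) The set $\{G\ge0\}$ is compact, $p\neq0$ at the active points, and all the inequalities are strict.

(3) Let $(z,u)$ minimize $\|u-v'\|+c\|z-x\|$ over $\{G\ge0\}$. Then $c\|z-x\|\le\|v-v'\|$, so $z\in\operatorname{int}\mathbb B$. Suppose that $u\ne v'$, and let $e=(v'-u)/\|v'-u\|$. Minimality forces $G(z,u)=0$. Choose an active $G_i$, a vector $d$ as in (B3), and $c'>c$ for which the inequality in (B3) still holds. For small $t>0$ we have $G_i(z+td,u+c'te)>0$, while the objective decreases by at least $(c'-c)t$. This contradiction shows that $u=v'$. □

New barriers will be built from functions of an additional periodic variable $y$. We regard $p=v-\nabla f(x)$ as an independent variable. Differentiation in $x$ with $v$ fixed then becomes
$$D=\nabla_x-\nabla^2f(x)\nabla_p.$$
Let $\psi(x,y)$ be smooth on $\mathbb R^n\times\mathbb T^n$ and put $q=p-\nabla_y\psi(x,y)$. For fixed $(x,p)$, the *leaf* through $y$ is the level set of $\psi(x,\cdot)-\langle p,\cdot\rangle$ through $y$. Where $q\ne0$, it is a hypersurface with normal $q$. A function $\Phi$ is critical on the leaf when $\nabla_y\Phi=\lambda q$ for some $\lambda$. Its Hessian on the leaf is then the restriction to $q^\perp$ of
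$$H=\nabla_y^2\Phi+\lambda\nabla_y^2\psi.\tag{2}$$

**Lemma 3.4.** *Let $(\Phi_j)$ be a finite family of $C^1$ functions of $(x,p,y)\in\mathbb B\times\mathbb R^n\times\mathbb T^n$, with continuous second derivatives in $y$. Assume that $\Phi>0$ if $q=0$ and that $\Phi<0$ if $\|q\|\ge\omega$. Assume also that, wherever $\Phi_j$ is active,*
$$\langle\nabla_p\Phi_j,q\rangle<0\tag{3}$$
*and at least one of the following holds.*

*(a) $\Phi_j$ is not critical on the leaf.*

*(b) $\Phi_j$ is critical on the leaf, and $H(z,z)>0$ for some $z\perp q$.*

*(c) There is a plane $P\not\subset q^\perp$ such that $\nabla_y\Phi_j$ and $\nabla_y\psi$ are orthogonal to $P$ near the point, and some unit vector $d\in P\cap q^\perp$ satisfies $\langle D\Phi_j,d\rangle>c\|\nabla_p\Phi_j\|$.*

*Then, for all small $\rho>0$, the function $g(x)=f(x)+\rho\psi(x,x/\rho)$ has a barrier of radius $\omega$.*

**Proof.** We first modify the family so that (a) or (c) always holds. Both are open conditions. Hence the set $K$ of active points, taken with their indices, at which both fail is compact. There is therefore $t\in(0,1)$ such that each point of $K$ admits a unit vector $z\perp q$ with $H(z',z')>0$ whenever $\|z'-z\|\le2t$.

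Let $(\zeta_l)$ be a finite $t^2$-net of $\mathbb B$, and consider the vector fields
$$Y_l=\|q\|^2\zeta_l-\langle q,\zeta_l\rangle q$$
in the variable $y$. They are tangent to the leaves. Given $l$ and $z$ as above, one of the vectors $(1-t^2)\zeta_l\pm tz$ belongs to $\mathbb B$. Thus some $\zeta_{l'}-\zeta_l$ is within $2t^2$ of $\pm tz$. Consequently, at each point of $K$ and for each $l$,
$$H(Y_{l'}-Y_l,Y_{l'}-Y_l)>0\quad\text{for some }l'.\tag{4}$$

Let $\Phi_{jl}$ be the composition of $\Phi_j$ with the flow of $Y_l$ at time $s$. As $s\to0$, these functions converge to $\Phi_j$ in $C^1$ on compact sets. They are negative for large $\|p\|$, independently of $s$. So the sign conditions and (3) hold for the new family when $s$ is small. Conditions (a) and (c) also persist locally. For (c), note that the fields $Y_l$, and hence their flows, are locally invariant under translations along $P$.

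Suppose that, along a sequence $s\to0$, some $\Phi_{jl}$ has an active point at which (a) and (c) fail. We may fix $j,l$ and assume that these points converge, necessarily to a point of $K$. Let $y_{l'}$ denote the image of the active point under the flow of $Y_{l'}$. All these images lie on one leaf, on which $\Phi_j$ is critical at $y_l$. Moreover,
$$\Phi_j(y_{l'})\le\Phi_j(y_l),\qquad y_{l'}-y_l=s(Y_{l'}-Y_l)+O(s^2).$$
Taylor's formula at $y_l$ contradicts (4) in the limit.

We may thus assume that (a) or (c) holds at every active point. Put $G_j(x,v)=\Phi_j(x,v-\nabla f(x),x/\rho)$. Then
$$v-\nabla g(x)=q+O(\rho),\qquad\nabla_vG_j=\nabla_p\Phi_j,\qquad\nabla_xG_j=D\Phi_j+\rho^{-1}\nabla_y\Phi_j.$$
Properties (B1) and (B2) follow by compactness.

Suppose that (B3) fails along a sequence $\rho\to0$, and pass to a limiting active point. In case (a), the component of $\nabla_xG_j$ orthogonal to $v-\nabla g(x)$ tends to infinity in norm. In case (c), there are unit vectors $d_\rho\in P$, orthogonal to $v-\nabla g(x)$, that converge to $d$, and $\langle\nabla_y\Phi_j,d_\rho\rangle=0$. Either case gives (B3) for small $\rho$, a contradiction. □

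The next lemma supplies periodic functions that cannot be large simultaneously and that have many directions of convexity wherever they are not large.

**Lemma 3.5.** *Given finitely many rational planes $P_b$, there are smooth functions $\mu_b:\mathbb T^n\to[0,\infty)$ and subspaces $N_b(y)\subset\mathbb R^n$ such that*

*(1) $\mu_b$ is invariant under translations along $P_b$;*

*(2) $\sum_b\mu_b\le n+0.1$ everywhere, and $\sum_b\mu_b(0)\le0.1$;*

*(3) $\dim N_b(y)\le\mu_b(y)+0.1$;*

*(4) $\nabla^2\mu_b(y)(z,z)\ge0$ for $z\perp N_b(y)$, with strict inequality if moreover $z\notin P_b$.*

**Proof.** Choose a basis $\ell_{b1},\dots,\ell_{b,n-2}$ of $P_b^\perp$ consisting of integer vectors. Let $M$ be the number of pairs $(b,j)$ and let $\beta=1/(10M)$.

A smooth map from $\mathbb T^n$ to $\mathbb T^{n+1}$ has an image of measure zero. We can therefore choose nonzero $t_{bj}\in\mathbb R/\mathbb Z$ so that no $y$ satisfies $n+1$ of the equations $\langle\ell_{bj},y\rangle=t_{bj}$ in $\mathbb R/\mathbb Z$. By compactness, there is a neighborhood $J$ of $0$ in $\mathbb R/\mathbb Z$ that contains at most $n$ of the numbers $\langle\ell_{bj},y\rangle-t_{bj}$ for each $y$, and none of them for $y=0$.

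Take a smooth $m:\mathbb R/\mathbb Z\to[0,1]$ with $m\le\beta$ outside $J$ and $m''>0$ wherever $m\le1-\beta$. To obtain it, extend $\cosh(L(t-\frac12))/\cosh(L/2)$ periodically from $[0,1]$, with $L$ large, and round its corner. Define
$$\mu_b(y)=\sum_jm(\langle\ell_{bj},y\rangle-t_{bj}).$$
Let $N_b(y)$ be spanned by those $\ell_{bj}$ whose term exceeds $1-\beta$. Assertions (1)–(3) follow from the choices of $J$ and $\beta$. Assertion (4) follows from $\nabla^2\mu_b(z,z)=\sum_jm''(\langle\ell_{bj},y\rangle-t_{bj})\langle\ell_{bj},z\rangle^2$. □

We come to the inductive step. The old star-shaped set is cut into thin needles issuing from a small ball. Each needle is kept only over part of the torus, and needles with nearby directions are kept over overlapping parts. A corrugation then moves the gradient along the needle, which reduces the radius.

**Proposition 3.6.** *Let $n\ge23$, let the smooth function $f$ have a barrier of radius $\omega$, and let $\varepsilon>0$. There is a smooth function $g$ with a barrier of radius $9\omega/10$, for the same constant $c$, such that*
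$$0\le g-f\le\varepsilon\quad\text{and}\quad\|\nabla g-\nabla f\|\le\omega/2\quad\text{on }\mathbb B.$$
*Moreover, $g=f$ on an open set that contains $0$ and meets every ball of radius $\varepsilon$.*

**Proof.** Dividing $f$, $v$ and $c$ by $\omega$, we may assume that $\omega=1$. We write the barrier as $(G_i(x,p))_{i\in I}$.

*Step 1: normalization.* By (B1) and (B2), for $x\in\mathbb B$ and $\xi\in\mathbb S$ the function $t\mapsto G(x,t\xi)$ has exactly one positive zero $R(x,\xi)\in(0,1)$. The function $R$ is continuous.

Let $\chi$ be smooth and odd, with $\chi'>0$ on $(-1,1)$ and $\chi=1$ on $[1,\infty)$. Replace $G_i$ by $\chi(G_i/s)$ for $\|p\|\le1$ and by $-1$ for $\|p\|\ge1$. For small $s>0$ this is again a barrier, with values in $[-1,1]$, and
$$G(x,t\xi)=1\ \text{ if }0\le t\le0.99R(x,\xi),\qquad G(x,t\xi)=-1\ \text{ if }t\ge R(x,\xi)+0.01.\tag{5}$$
By (B2) and compactness, we may also assume that, for some $\theta>0$,
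$$\langle\nabla_pG_i,p\rangle\le-\theta\|\nabla_pG_i\|<0\quad\text{whenever }G_i=G\in(-1,1).\tag{6}$$
Fix $0<\delta<\min(10^{-3},\theta/20)$ so small that
$$G(x,p)=1\quad\text{if }\|p\|\le2\delta,\text{ or if }R(x,\xi)\ge\tfrac12\text{ and }d(p,[0,\tfrac25\xi])\le2\delta,\tag{7}$$
$$|R(x,\xi)-R(x,\xi')|\le0.01\quad\text{if }\|\xi-\xi'\|\le4\delta.\tag{8}$$
Fix also a smooth function $A$ that vanishes on $(-\infty,0]$, has $A'>0$ on $(0,\infty)$, and satisfies $A(\delta/4)=1$ and $A(t)\ge3+t$ for $t\ge\delta/2$.

We shall choose positive parameters
$$\gamma,\quad\sigma,\quad\varepsilon_1,\quad\varepsilon_2,\quad r$$
in this order, each sufficiently small in terms of everything chosen before it. In particular, $(n+1)\varepsilon_2\le\varepsilon_1\le\sigma\le\gamma\le\delta/100$.

*Step 2: labels.* Take a finite $\sigma/2$-net $X$ of $\mathbb B$ and a finite $\sigma$-net $\Xi$ of $\mathbb S$. If $\Xi$ is fine enough, there is $\nu>0$ with the following property:
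$$\begin{gathered}\text{if }e\in\mathbb S,\ \xi\in\Xi,\ \langle\xi,e\rangle\ge0\text{ and }\|\xi-e\|\ge\sigma,\text{ then some }\xi'\in\Xi\\ \text{satisfies }\|\xi'-\xi\|\le\gamma\text{ and }\langle\xi',e\rangle\ge\langle\xi,e\rangle+\nu.\end{gathered}\tag{9}$$
A *label* is a quadruple $b=(x_b,\xi_b,i_b,o_b)\in X\times\Xi\times I\times\{1,2\}$. Labels $a,b$ are *adjacent* if $o_a\ne o_b$ and $\|\xi_a-\xi_b\|\le\gamma$. Every label is adjacent to some label.

Fix orthogonal three-dimensional subspaces $E_1,E_2$ of $\mathbb R^n$. Let $d_b$ maximize
$$\langle DG_{i_b}(x_b,R(x_b,\xi_b)\xi_b),d\rangle$$
over the unit vectors $d\perp\xi_b$. Choose a unit vector $e_b\in E_{o_b}$ orthogonal to $\xi_b$ and $d_b$. The vector $\frac14\xi_b+\frac\delta2e_b$ is orthogonal to the plane spanned by $d_b$ and $e_b-2\delta\xi_b$. Approximate this vector and this plane, within $\sigma$, by a rational vector $u_b$ and a rational plane $P_b$ with $u_b\perp P_b$. We record two consequences.

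**(L1)** *Let $a,b$ be adjacent and let $p=s\xi_b+z$, with $0.79\le s\le1$, $z\perp\xi_b$ and $\|z\|\le1.01\delta$. Then $p,u_a,u_b$ are linearly independent.*

By compactness, it suffices to check this in the limit $\gamma=\sigma=0$. Then $\xi_a=\xi_b$, and $\xi_b,e_a,e_b$ are orthonormal. A vector in the span of $u_a,u_b$ with component $s$ along $\xi_b$ has a transversal component of norm at least $\sqrt2\,\delta s>1.01\delta$.

**(L2)** *Let $i=i_b$, and suppose that $\|x-x_b\|$, $\|p/\|p\|-\xi_b\|$, $|G_i(x,p)|$ and $|G(x,p)|$ are all at most $\sigma$. Then $P_b\not\subset p^\perp$, and some unit vector $d\in P_b\cap p^\perp$ satisfies*
$$\langle DG_i(x,p),d\rangle>c\|\nabla_pG_i(x,p)\|+\sigma.$$

Indeed, suppose that this fails as $\sigma\to0$, and pass to a limit. The function $G_i$ is active at the limit point, so $p=R(x,\xi)\xi$. The limit $d$ of the vectors $d_b$ satisfies the strict inequality in (B3). The limit of the planes $P_b$ meets $p^\perp$ transversally along $\mathbb Rd$. This gives the assertion for small $\sigma$, a contradiction.

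*Step 3: the new family.* Apply Lemma 3.5 to the planes $P_b$. Let $\tau$ be smooth and nondecreasing, equal to $0$ on $(-\infty,n-7]$ and to $2$ on $[n-6.5,\infty)$. For adjacent labels put $\tau_{ab}=\tau(\mu_a+\mu_b)$. Since $n\ge23$,
$$\tau_{ab}(y)>0\ \Longrightarrow\ \max(\mu_a(y),\mu_b(y))>8\ \text{ and }\ \mu_k(y)<7.5\text{ for }k\ne a,b.\tag{10}$$
In particular, any two pairs whose functions $\tau_{ab}$ are positive at the same point share a label.

Choose a smooth $\eta:\mathbb T^n\to[0,1]$, supported in $\{\max\tau_{ab}>1/2\}$ and equal to $1$ on $\{\max\tau_{ab}\ge3/5\}$. Choose a smooth function $\beta$ that is zero on $(-\infty,7.5]$ and positive elsewhere. By (10), the functions
$$\eta_b=\eta\,\frac{\beta(\mu_b)}{\sum_k\beta(\mu_k)},$$
extended by zero, are smooth. Near any point, all but at most two of them vanish. Where $\tau_{ab}>0$, only $\eta_a$ and $\eta_b$ can be nonzero.

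Choose smooth functions $\alpha_b:\mathbb R^n\to[0,1]$ such that, on $\mathbb B$, $\alpha_b=0$ where $R(\cdot,\xi_b)\le1/2$ and $\alpha_b=1$ where $R(\cdot,\xi_b)\ge3/5$.

Finally, let $S\ge0$ be a smooth $1$-periodic function whose derivative $S'$ has just two critical points per period, both nondegenerate, with $\max S'=1$ and $\min S'\ge-\gamma$. For $S'$ one can take a concentrated Poisson kernel, subtract its mean and normalize.

Restrict $r$ to values for which every $u_b/r$ is an integer vector, and define
$$\psi(x,y)=r\sum_b\alpha_b(x)\eta_b(y)S\Big(\frac{\langle u_b,y\rangle}r\Big),\qquad w(x,y)=\sum_b\alpha_b(x)\eta_b(y)S'\Big(\frac{\langle u_b,y\rangle}r\Big)u_b.$$
Then $\|w\|\le0.26$ and $\nabla_y\psi=w+O(r)$. We require $\|\nabla_y\psi-w\|\le\gamma$.

The family $(\Phi_j)$ consists of a *central function* for each label $b$,
$$\Phi_b=\delta^2+\delta^4-\|p\|^2+\varepsilon_1\langle\xi_b,p\rangle+\varepsilon_2\mu_b(y),$$
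and a *needle function* for each $i\in I$ and each ordered pair of adjacent labels,
$$\begin{aligned}\Phi_{iab}={}&G_i(x,p)-A\big(d(p,\mathbb R_+\xi_b)-\tfrac34\delta\big)-A\big(\|p\|-\tau_{ab}(y)\big)-A\big(\|p-w(x,y)\|-\tfrac45\big)\\&+\varepsilon_1\big(\langle\xi_b,p\rangle-\|x-x_b\|^2-\mathbf 1_{i\ne i_b}\big)+\varepsilon_2\mu_b(y).\end{aligned}$$
We call the three terms involving $A$ the first, second and third *penalties*. These functions have the regularity required in Lemma 3.4. We now verify the remaining hypotheses of that lemma, with radius $9/10$.

*Step 4: the sign conditions and (3).* If $\|q\|\ge9/10$, the central functions are negative, and the third penalty makes all needle functions negative. In particular, the active points lie in a fixed bounded set.

Suppose that $w(x,y)\ne0$. Choose $k$ with $\alpha_k(x)\eta_k(y)>0$. By construction, there is a label $l$ adjacent to $k$ such that
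$$\tau_{lk}(y)>\tfrac12,\qquad R(x,\xi_k)>\tfrac12,\qquad d(w,[0,\tfrac14\xi_k])\le\tfrac12\delta+3\gamma.\tag{11}$$
At $p=w$, all the penalties of $\Phi_{ilk}$ vanish, and $G=1$ by (7). If instead $w=0$, the central functions are at least $\delta^2$ at $p=w$. Thus $\Phi(x,w,y)\ge\delta^2$ always. Since $\Phi$ is locally Lipschitz in $p$, uniformly in $r$, it follows for small $r$ that $\Phi>0$ when $q=0$. It also follows that $\|q\|$ is bounded away from zero at active points, uniformly in $r$.

We claim that (3) holds if $\gamma$ is small enough, for all subsequent choices as above. Otherwise, let $\gamma\to0$ along a sequence of violations. We may assume that $x$, $p$, $w$ and the directions and values of $\tau$ involved converge. Then $q\to p-w$, and the terms containing $\varepsilon_1,\varepsilon_2$ disappear together with their $p$-gradients. If the limit $w$ is nonzero, (11) and $\Phi=0$ give $\xi^*\in\mathbb S$ and $\tau^*\ge1/2$ such that $R(x,\xi^*)\ge1/2$ and
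$$w=\tfrac t4\xi^*+z^*,\qquad0\le t\le1,\qquad\|z^*\|\le\tfrac\delta2,\tag{12}$$
$$G(x,p)\le A\big(d(p,\mathbb R_+\xi^*)-\tfrac34\delta\big)+A(\|p\|-\tau^*)+A\big(\|p-w\|-\tfrac45\big).\tag{13}$$

Suppose first that the active functions are central. Then $\|p\|^2=\delta^2+\delta^4$, and it suffices to prove that $\langle p,p-w\rangle>0$. This is clear if $w=0$. Otherwise, (7) and (13) give $d(p,\mathbb R_+\xi^*)\ge\delta$, whence $\langle p,\xi^*\rangle\le\delta^2$. By (12),
$$\langle p,w\rangle\le\tfrac14\delta^2+\tfrac12\delta\|p\|<\|p\|^2.$$

Suppose next that the active functions are $\Phi_{iab}$, with $i$ fixed, $\xi_b\to\xi$ and $\tau_{ab}\to\tau_0$. Comparison with the other indices $i$ shows that
$$G_i(x,p)=G(x,p)=A\big(d(p,\mathbb R_+\xi)-\tfrac34\delta\big)+A(\|p\|-\tau_0)+A\big(\|p-w\|-\tfrac45\big).\tag{14}$$
Thus $d(p,\mathbb R_+\xi)\le\delta$. Comparison with the central functions gives $\|p\|>\delta$, so $\tau_0>0$. If $w\ne0$, the pairs $\{a,b\}$ and $\{l,k\}$ eventually share a label, and hence $\xi=\xi^*$.

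A penalty that vanishes has zero gradient. A positive penalty has a positive derivative in the direction $p-w$, for the following reasons.

- For the first penalty, the function $d(\cdot,\mathbb R_+\xi)$ is convex, exceeds $3\delta/4$ at $p$ and is at most $\delta/2$ at $w$.
- For the second, the assertion holds if $\|p\|>\|w\|$. Otherwise $w\neq0$ and $\|p\|<\tau^*$, so (13) and (14) show that this penalty vanishes.
- For the third, the assertion is immediate.

If $G_i=1$, then $\nabla_pG_i=0$ and some penalty is positive, so (3) holds in the limit. If $0\le G_i<1$, it suffices to show that $\langle\nabla_pG_i,p-w\rangle<0$. For $w=0$ this is (6). For $w\neq0$, (7) gives $p=s\xi+z$ with $s>2/5$ and $\|z\|\le\delta$. By (12), the vector $p-w$ is then within $2\delta$ of $(1-\frac t{4s})p$, and $1-\frac t{4s}\ge\frac38$. Therefore
$$\langle\nabla_pG_i,p-w\rangle\le(-\tfrac38\theta+2\delta)\|\nabla_pG_i\|<0.$$
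In all cases the limit satisfies (3), which is a contradiction.

*Step 5: the alternative (a), (b), (c).* Consider an active point of a needle function $\Phi_{iab}$. Its penalties are at most $1+O(\varepsilon_1)$, we have $G_i\ge-O(\varepsilon_1)$, and the central functions are nonpositive. Hence, for small $\varepsilon_1$,
$$\delta<\|p\|<1,\qquad d(p,\mathbb R_+\xi_b)<\min(\|p\|,1.01\delta),\qquad\tau_{ab}>\|p\|-\tfrac\delta2.\tag{15}$$
In particular, $\langle\xi_b,p\rangle>0$.

Fix all the parameters except $r$. Suppose that, along a sequence $r\to0$, one function of the family has an active point $(x_r,p_r,y_r)$ at which (a), (b) and (c) all fail. We may assume that these points converge to $(x,p,y)$, that the phases $\langle u_k,y_r\rangle/r$ converge modulo $1$ to numbers $\vartheta_k$, and hence that $w(x_r,y_r)$ converges to a vector $w$. There are three cases.

*Case 1: the function is $\Phi_{iab}$ and $\|p-w\|>4/5$.* Write $p=s\xi_b+z$ with $z\perp\xi_b$. By (15), only the labels $a,b$ contribute to $w$, and
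$$\|w-\tfrac t4\xi_b\|\le\delta,\qquad t=\sum_{k=a,b}\alpha_k(x)\eta_k(y)S'(\vartheta_k)\in[-\gamma,1].$$
It follows that $s-t/4\ge4/5-3\delta$. Thus $s\ge0.79$ and $t<1$. Now (15) gives $\eta_a(y)+\eta_b(y)=1$, while (5) and (8) give $\alpha_a(x)=\alpha_b(x)=1$. So some $k\in\{a,b\}$ has $\eta_k(y)>0$ and $S'(\vartheta_k)<1$.

Substitute $y_r+r\zeta$ for the periodic variable. As a function of $\zeta$, $\Phi_{iab}$ converges locally in $C^2$ to
$$\text{const}-A\Big(\Big\|p-\sum_{l=a,b}\eta_l(y)S'(\vartheta_l+\langle u_l,\zeta\rangle)u_l\Big\|-\tfrac45\Big).$$
The leaves converge in $C^2$ to the level set through $0$ of
$$\sum_{l=a,b}\eta_l(y)S(\vartheta_l+\langle u_l,\zeta\rangle)-\langle p,\zeta\rangle.$$
By (L1), the functions $\langle u_a,\zeta\rangle$ and $\langle u_b,\zeta\rangle$ are part of a coordinate system on this level set.

The derivative of the limit function in the coordinate $\langle u_k,\zeta\rangle$ is $\Lambda S''(\vartheta_k)$, where
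$$\Lambda=A'\big(\|p-w\|-\tfrac45\big)\,\eta_k(y)\,\frac{\langle p-w,u_k\rangle}{\|p-w\|}>0.$$
If this derivative vanishes, then $\vartheta_k$ is the minimum point of $S'$, and the second derivative is $\Lambda S'''(\vartheta_k)>0$. Hence (a) or (b) holds for small $r$, a contradiction.

In the remaining cases, either the function is central or $\|p-w\|\le4/5$. In the latter situation, the values of $A$, $A'$ and $A''$ in the third penalty tend to zero. We denote the function, $\Phi_b$ or $\Phi_{iab}$, by $\Phi_j$.

*Case 2: $\mu_b(y)<n-5.5$.* Choose a unit vector $z_r$ orthogonal to $q_r$, to $P_b$, and to the at most two vectors $u_k$ that occur in $\psi$ near $y$. These are at most five linear conditions. We impose at most $n-6$ further conditions.

- If $\Phi_j=\Phi_{iab}$ and $\mu_a(y)+\mu_b(y)\le n-6.5$, we require orthogonality to $N_a(y)$, $N_b(y)$ and $\nabla(\mu_a+\mu_b)(y)$. Here $\dim N_a(y)+\dim N_b(y)\le n-7$ by Lemma 3.5.
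- Otherwise we require orthogonality to $N_b(y)$, whose dimension is at most $n-6$. In this situation the second penalty, if present, is independent of the periodic variable near $y$.

Such a vector exists, and we may assume that $z_r\to z$.

By Lemma 3.5(4), $\nabla^2\mu_b(y)(z,z)>0$. The second penalty contributes either zero or
$$A'\tau'\,\nabla^2(\mu_a+\mu_b)(y)(z,z)\ge0$$
to the limit of $\nabla_y^2\Phi_j(z_r,z_r)$. The phases that occur are constant in the direction $z_r$. So the first two derivatives of $w$ in this direction are bounded, and the contribution of the third penalty tends to zero. For the same reason, $\nabla_y^2\psi(z_r,z_r)=O(r)$.

Since (a) fails, $\nabla_y\Phi_j=\lambda_rq_r$. The only possibly unbounded term of $\nabla_y\Phi_j$ comes from the third penalty, and it is $o(1/r)$. As $\|q_r\|$ is bounded below, $r\lambda_r\to0$. Formula (2) now gives
$$\liminf_{r\to0}H(z_r,z_r)\ge\varepsilon_2\nabla^2\mu_b(y)(z,z)>0.$$
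Thus (b) holds for small $r$, a contradiction.

*Case 3: $\mu_b(y)\ge n-5.5$.* Near $y$ we have $\tau_{kb}=2$ for every $k$ adjacent to $b$. Moreover, $\eta_b=1$ and all the other $\eta_k$ vanish there. We work at $(x_r,p_r,y_r)$ with $r$ small, and omit the subscript $r$.

Suppose that $\Phi_j=\Phi_b$. Then $\delta<\|p\|<2\delta$, and comparison with the other central functions gives
$$\langle\xi_b,p\rangle\ge(1-\sigma)\|p\|-(n+1)\varepsilon_2/\varepsilon_1.$$
So $d(p,\mathbb R_+\xi_b)<3\delta/4$. For $a$ adjacent to $b$, all the penalties of $\Phi_{iab}$ then vanish. By (7), one of these functions is positive, which is impossible at an active point.

Hence $\Phi_j=\Phi_{iab}$. We claim that
$$i=i_b,\qquad\|x-x_b\|\le\sigma,\qquad\|p/\|p\|-\xi_b\|\le\sigma.\tag{16}$$
Define a label $b'$ adjacent to $b$ as follows. Take $o_{b'}\ne o_b$ and $i_{b'}=i$, and let $x_{b'}$ be a point of $X$ nearest to $x$. Take $\xi_{b'}=\xi_b$ if the last inequality in (16) holds, and otherwise obtain $\xi_{b'}$ from (9) with $e=p/\|p\|$.

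The first penalty of $\Phi_{ibb'}$ is no larger than that of $\Phi_{iab}$. Their second penalties vanish and their third penalties agree. If (16) failed, we would therefore have
$$\Phi_{ibb'}-\Phi_{iab}\ge\varepsilon_1\min(1,\tfrac34\sigma^2,\delta\nu)-(n+1)\varepsilon_2>0,$$
which is impossible. This proves (16).

The first two penalties thus vanish near our point. Consequently $G_i=O(\varepsilon_1)+o(1)$ as $r\to0$. Comparison with the other indices $i$ gives $G\le G_i+\varepsilon_1$. Since $\varepsilon_1$ is small relative to $\sigma$, (L2) applies. Also,
$$D\Phi_{iab}-DG_i=O(\varepsilon_1)+o(1),\qquad\nabla_p\Phi_{iab}-\nabla_pG_i=O(\varepsilon_1)+o(1).$$
Finally, near our point $\Phi_{iab}$ and $\psi$ depend on $y$ only through $\mu_b(y)$ and $\langle u_b,y\rangle$. They are therefore invariant along $P_b$, and $P_b\cap q^\perp=P_b\cap p^\perp$. So (L2) gives (c), a contradiction.

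*Conclusion.* Lemma 3.4 shows that $g(x)=f(x)+\rho\psi(x,x/\rho)$ has a barrier of radius $9/10$ for all small $\rho$. We have $\psi\ge0$ and $\|\nabla_y\psi\|<1/3$. By Lemma 3.5(2), $\psi$ vanishes for $y$ near $\mathbb Z^n$. The other assertions follow on taking $\rho$ small. □

**Proof of Theorem 3.1.** Let $c=1/\kappa$ and $f_0=h$. By Lemma 3.3(1), $f_0$ has a barrier of some radius $\omega_0$. Put $\omega_j=(9/10)^j\omega_0$. Fix a smooth periodic function $W:\mathbb R^n\to[0,1]$ that vanishes near $\mathbb Z^n$ and equals $1$ at distance $1/3$ from $\mathbb Z^n$.

Suppose that $f_j$ has a barrier of radius $\omega_j$. Let $g_j$ be given by Proposition 3.6, and set
$$f_{j+1}(x)=g_j(x)+a_js_jW(x/s_j).$$
By Lemma 3.3(2), we can choose $a_j>0$ so small that, for every $s_j>0$, the function $f_{j+1}$ has a barrier of radius $\omega_{j+1}$ and $\|\nabla f_{j+1}-\nabla f_j\|\le\omega_j$ on $\mathbb B$.

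Consider two balls in $\mathbb B$ of radius $s_j/3$, centered at neighboring points $z,z'$ of $s_j\mathbb Z^n$. On the boundary of either ball, the function $f_{j+1}-\langle\nabla g_j(z),\cdot\rangle$ exceeds its value at the center by $a_js_j-O(s_j^2)$. Choose $s_j<2^{-j}$ so small that this excess is at least $a_js_j/2$ for all such pairs.

Each increment $f_{j+1}-f_j$ is nonnegative and can be made as small as we please in the uniform norm on $\mathbb B$. We arrange that all the increments add up to at most $\varepsilon$, and that those following $f_{j+1}$ add up to at most $a_js_j/4$. The sequence then converges in $C^1(\mathbb B)$ to a function $f$ with $h\le f\le h+\varepsilon$. We extend $f$ to a $C^1$ function on $\mathbb R^n$.

For each pair of balls as above, $f-\langle\nabla g_j(z),\cdot\rangle$ attains its minimum over each ball in the interior. So $\nabla f$ takes the same value at a point of each ball. Every nonempty open subset of $\mathbb B$ contains such a pair for large $j$. This proves (iii).

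For (i), we also choose at stage $j$ a family of $2^j$ disjoint closed balls in $\operatorname{int}\mathbb B$, of positive radii less than $2^{-j}$, on which $f_j=h$. One of them is centered at $0$, and each contains two balls of the next family. This is possible because both $g_j-f_j$ and $W(\cdot/s_j)$ vanish on open sets that contain $0$ and can be made, in turn, as dense as we please. The nested families define the required Cantor set $C$.

Finally, let $\|x\|+\kappa\|v-\nabla f(x)\|<1$. For large $j$, Lemma 3.3(3) applied at $(x,\nabla f_j(x))$, together with (B1), gives $x_j\in\mathbb B$ such that
$$\|x_j-x\|\le\kappa\|v-\nabla f_j(x)\|,\qquad\|v-\nabla f_j(x_j)\|<\omega_j.$$
Any cluster point $x'$ of $(x_j)$ satisfies $\nabla f(x')=v$ and $\|x'-x\|\le\kappa\|v-\nabla f(x)\|$. This is (ii). □

Since smooth functions are dense in $C(\mathbb B)$, we obtain the following.

**Corollary 3.7.** *Let $n\ge23$ and $\kappa>0$. Every continuous function on $\mathbb B$ is a uniform limit of $C^1$ functions whose gradients are metrically regular with constant $\kappa$ at every point of $\operatorname{int}\mathbb B$ and strongly regular at none.*

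Thus, in these dimensions, no nontrivial condition that is closed under uniform convergence can be necessary for this regularity property.

We next apply the theorem to minimization problems.

**Corollary 3.8.** *Let $n\ge23$. For each of the following properties there is $f\in C^1(\mathbb R^n)$ having that property, such that $0$ is a local minimizer and $\nabla f$ is metrically regular at $0$.*

*(1) $f(x)\ge f(0)+\|x\|^2$ on $\mathbb B$, but $\nabla f$ is not strongly subregular at $0$.*

*(2) The minimizers of $f$ over $\mathbb B$ include a Cantor set containing $0$.*

*In both cases, $\nabla f$ is strongly regular at no point of $\operatorname{int}\mathbb B$, no local minimizer in $\operatorname{int}\mathbb B$ is tilt stable, and $f$ is convex on no ball in $\mathbb B$.*

**Proof.** For (2), take $h=0$ in Theorem 3.1. For (1), take $h=\|\cdot\|^2$ and $\kappa=1/4$. At each $x\in C$ the function $f-h$ has a local minimum, so $\nabla f(x)=2x$. For nonzero $x\in C$ near $0$, assertion (ii) gives a critical point within $\|x\|/2$ of $x$. Hence $0$ is not an isolated critical point, and $\nabla f$ is not strongly subregular there.

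Suppose that some local minimizer in $\operatorname{int}\mathbb B$ is tilt stable. The mapping $M$ of Definition 2.2 satisfies $\nabla f(M(v))=v$ for small $v$, so it is continuous and injective. By invariance of domain, it maps a small open ball onto an open set. The gradient is injective on that set, contrary to (iii).

Finally, convexity on a ball would make $\nabla f$ locally monotone, and hence strongly regular, inside that ball. □

**Remark 3.9.** Adding the square of the norm on an orthogonal complement gives, in every Hilbert space of dimension at least $23$, a $C^1$ function whose gradient is metrically regular but not strongly regular at a minimizer. Some restriction on the dimension is necessary. On the line, a continuous open mapping is injective; for rigidity results in the plane, see [4, 10]. We do not know the least dimension in which Theorem 3.1 holds.

**Remark 3.10.** The construction gives no uniform lower bound on the Hessians of the functions $f_j$, and we do not obtain a prox-regular example. Corollary 3.8 therefore does not refute [8, Conjecture 4.7]. It shows that a proof in all dimensions cannot rest only on local minimality, openness at a linear rate and the existence of a $C^1$ potential.
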